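# The Easiest and Hardest Convex Shapes in the Perimeter-defense Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the shape of the target affects the perimeter-defense game, in which defenders confined to the boundary of a planar convex target face one intruder that is no faster than they are. We fix the perimeter length and compare targets by the area of the intruder-winning region. First, for one defender at a uniformly random position, we derive an exact formula for the mean area. The disk is the unique minimizer, and a two-sided segment gives the sharp upper bound. The same two shapes are extremal for the distance at which the intruder must be detected. Secondly, for two or more cooperating defenders whose formation is shifted uniformly at random along the perimeter, the mean area is the same for all convex targets. Finally, when such a team may choose its positions, the disk becomes the unique hardest target. The easiest targets are then the polygons whose corners can all be occupied by equally spaced defenders.

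## 1 Introduction

The performance of a perimeter security system depends both on how the guards move and on the layout of the fence that they follow. The motion is commonly modeled as a target-defense game, going back to Isaacs [9]. Its solution is a *barrier* that encloses the positions from which an intruder can force a breach.

In the perimeter-defense game, the defenders must stay on the boundary of the target. Shishika and Kumar solved the one vs. one and two vs. one games for a circle [2] and then for every convex shape [1]. Later work treats team strategies [3], a hemispherical perimeter [4], heterogeneous defenders [5,6], and defenders that may leave the boundary [7]. Static allocation of guards to a perimeter is studied in [8]. In these works the target is given.

Since [1] provides the barrier for all convex shapes, the shapes can now be compared. This paper asks which convex fence of a given length is the easiest to defend, and which is the hardest. The main obstacle is that the two halves of a lone defender's barrier meet on a dispersal surface, which depends implicitly and nonlinearly on the shape. We remove this obstacle by using the intruder's two candidate headings as coordinates. In these coordinates the relevant function depends linearly on the target.

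For every intruder-to-defender speed ratio in $(0,1]$, the contributions are (i) a formula for the mean winning area against one randomly placed defender, with sharp bounds given by the disk and the segment; (ii) sharp bounds on the detection distance that one defender needs; (iii) a proof that cooperation cancels the effect of shape on the mean area; and (iv) the easiest and hardest targets for an optimally placed team of $N\ge2$ defenders.

The closest geometric work concerns equal speeds. The level curves that we study are then the billiard tables given by the string construction [10]. Our coordinates become those used by Crofton, and by Cufí, Gallego and Reventós [11], to integrate functions of the visual angle. Here we must integrate functions of the string length instead. Baranzini, Bialy and Sorrentino [12] average at a fixed reflection angle to compare Mather's $\beta$-function of a table with that of a disk. Our lower bound uses a similar average, but it concerns area and fixes the length of the caustic. We are not aware of earlier versions of our inequalities, even for equal speeds.

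Section 2 states the problems. Sections 3, 4 and 5 treat one, two and many defenders. Section 6 evaluates the bounds.

## 2 Problem formulation

The target $\mathcal T\subset\mathbb R^2$ is a compact convex set with nonempty interior and perimeter $L$. Let $\gamma:\mathbb R\to\partial\mathcal T$ be its $L$-periodic counter-clockwise arc-length parameterization. Write $e(\theta)=(\cos\theta,\sin\theta)$ and $e^\perp(\theta)=e(\theta+\pi/2)$. Then $\gamma'(s)=e(\theta(s))$ almost everywhere, where $\theta(s)$ is nondecreasing and $\theta(s+L)=\theta(s)+2\pi$.

We use two measures. The *curvature measure* $d\theta(s)$ has atoms at the corners. The *length measure* $\mu$ is the image of arc length under $s\mapsto\theta(s)\bmod 2\pi$. It has mass $L$, determines $\mathcal T$ up to translation, and is linear under Minkowski combinations [13]. Because the perimeter is closed,
$$\int e(\theta)\,d\mu(\theta)=0.\tag{1}$$
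For the disk, $\mu$ is uniform.

We also consider a degenerate shape, the **wall**, which is a segment of length $L/2$ traversed along both sides. Its length measure consists of two antipodal atoms of mass $L/2$. All quantities below are defined for it by the same formulas.

The defenders move on $\partial\mathcal T$ with speed at most 1. One intruder starts at $x\notin\mathcal T$ and moves with speed at most $\nu\in(0,1]$. It wins by reaching a point of the perimeter that no defender occupies. All players know the current state. We set
$$\varphi=\cos^{-1}\nu,\qquad c=\tan\varphi+\frac\pi2-\varphi .$$
Lebesgue measure is denoted by $|\cdot|$, and $y_+=\max\{y,0\}$.

**Problem 1.** Let $\mathcal R_A(s_D)$ be the intruder-winning region against one defender at $s_D$. Given $L$ and $\nu$, which shapes minimize and maximize the mean of $|\mathcal R_A(s_D)|$ over $s_D$?

**Problem 2.** How does the answer change for $N\ge2$ cooperating defenders, with random or with optimal placement?

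By Steiner's formula, the ring of width $r$ around any of these targets has area $Lr+\pi r^2$. Comparing winning areas is therefore the same as comparing breach probabilities for an intruder that appears uniformly in a sufficiently wide ring.

## 3 One vs. One Game

### 3.1 Geometries

Let $\mathcal S(x)$ be the arc visible from $x$, which runs between the two tangent points. We lift it to an interval of $\mathbb R$. The distance $\ell(s)=\|\gamma(s)-x\|$ is convex on $\mathcal S(x)$, since $\ell'$ is the cosine of the *approach angle*, and this angle is nonincreasing [1, Sec. 3.1].

**Definition 1.** The **guard interval** of $x$ is $[a,b]$, where
$$a=\max_{s\in\mathcal S(x)}\Big(s-\frac{\ell(s)}\nu\Big),\qquad b=\min_{s\in\mathcal S(x)}\Big(s+\frac{\ell(s)}\nu\Big).$$
Its **width** $w(x)=b-a$ does not depend on the lift.

The extrema are attained at the left and right breaching points $s_L,s_R$ of [1], where the approach angle passes through $\varphi$ and $\pi-\varphi$. With $\ell_L=\ell(s_L)$ and $\ell_R=\ell(s_R)$,
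$$w=\frac{\ell_L+\ell_R}{\nu}-(s_L-s_R).\tag{2}$$
The functions $J_L^*$ and $J_R^*$ of [1] are $a-s_D$ and $s_D-b$, for the appropriate representatives of $s_D$ modulo $L$. In this notation the solution of the game reads as follows.

**Fact 1** ([1, Sec. 3.2]). *We have $x\in\mathcal R_A(s_D)$ if and only if $[a,b]$ contains no point of $s_D+L\mathbb Z$.*

**Lemma 1.** *Let $\gamma(s_0)$ be the point of $\mathcal T$ nearest to $x$, at distance $r$. Then $\ell(s)^2\ge r^2+(s-s_0)^2$ on $\mathcal S(x)$. Moreover $s_R\le s_0\le s_L$, $w>0$, and $w\ge 2r-L$.*

*Proof.* As a measure, $(\ell^2/2)''=ds+(\gamma-x)\cdot d\gamma'$. The last term is nonnegative inside the visible arc, because $\gamma'$ turns inward while $x$ lies on the outer side of the supporting lines. Hence $\ell^2-(s-s_0)^2$ is convex. It has the same one-sided derivatives as $\ell^2$ at $s_0$, so it is minimal there.

This proves the inequality, which gives $a<s_0<b$. The order of the breaching points follows from $\ell\ge\ell(s_0)$, and the last bound follows from (2). ∎

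For $\eta\in(\varphi,\pi/2)$, define a $2\pi$-periodic kernel by
$$k_\eta(u)=\Big(\frac{\cos u}{\nu\cos\eta}-1\Big)\mathbf 1_{\{|u|<\eta-\varphi\}},\qquad |u|\le\pi,$$
and put
$$W(\psi,\eta)=\int k_\eta(\theta-\psi)\,d\mu(\theta),\qquad v(\eta)=(\tan\eta-\eta)-(\tan\varphi-\varphi).$$
The kernel is positive for $|u|<\eta-\varphi$, because $\cos(\eta-\varphi)\ge\nu\cos\eta$. Its integral is $2v(\eta)$. Thus
$$0\le W\le L\Big(\frac1{\nu\cos\eta}-1\Big),\qquad\int_0^{2\pi}W\,d\psi=2Lv(\eta).\tag{3}$$

Call a target *smooth* if its boundary is $C^\infty$ with positive curvature. For such a target, $W$ is the width expressed in new coordinates.

**Lemma 2.** *Let $\mathcal T$ be smooth. Put $\alpha=\theta(s_R)$, $\beta=\theta(s_L)$ and*
$$\psi=\frac{\alpha+\beta}2,\qquad\eta=\varphi+\frac{\beta-\alpha}2,\qquad m=\frac{a+b}2 .$$
*Then $x\mapsto(\psi,\eta)$ is a diffeomorphism from the exterior of $\mathcal T$ onto $(\mathbb R/2\pi\mathbb Z)\times(\varphi,\pi/2)$. In these coordinates $w=W$ and*
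$$m_\psi=\tfrac12\cot^2\!\eta\;w_\eta .\tag{4}$$
*The area element is $\nu^2\Delta\,d\psi\,d\eta/\sin2\eta$, where $\Delta=m_\psi w_\eta-m_\eta w_\psi>0$.*

Although $m$ depends on the lift, its derivatives do not.

*Proof.* The approach angles at the breaching points give
$$x=\gamma(s_L)-\ell_L\,e(\psi+\eta)=\gamma(s_R)+\ell_R\,e(\psi-\eta).\tag{5}$$
Consequently
$$\ell_L\,e(\psi+\eta)+\ell_R\,e(\psi-\eta)=\int_\alpha^\beta e(\theta)\,d\mu .\tag{6}$$
On a visible arc $0<\beta-\alpha<\pi$. The $e(\psi)$ component of (6) is
$$(\ell_L+\ell_R)\cos\eta=\int_\alpha^\beta\cos(\theta-\psi)\,d\mu>0 .$$
Hence $\varphi<\eta<\pi/2$, and substitution in (2) gives $w=W$.

Conversely, for any $(\psi,\eta)$ in the stated range, (6) has the unique solution
$$\ell_L=\int_\alpha^\beta\frac{\sin(\theta-\alpha+\varphi)}{\sin2\eta}\,d\mu,\qquad \ell_R=\int_\alpha^\beta\frac{\sin(\beta-\theta+\varphi)}{\sin2\eta}\,d\mu .$$
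Both numbers are positive. Thus (5) defines an exterior point with the prescribed breaching points, and this point depends smoothly on $(\psi,\eta)$. If $\rho(\theta)$ is the radius of curvature, differentiating (5) gives
$$e^\perp(\psi+\eta)\cdot dx=-(\ell_L+\rho(\beta)\sin\varphi)\,d\beta,$$
$$e^\perp(\psi-\eta)\cdot dx=(\ell_R+\rho(\alpha)\sin\varphi)\,d\alpha .$$
The differential is injective, so the map is a diffeomorphism.

The other components of the differential of (5) are $e(\psi+\eta)\cdot dx=\nu\,da$ and $e(\psi-\eta)\cdot dx=\nu\,db$. Equivalently,
$$dx=\nu\Big(\frac{e(\psi)}{\cos\eta}\,dm-\frac{e^\perp(\psi)}{2\sin\eta}\,dw\Big).\tag{7}$$
The $e(\psi)$ component of $x_{\psi\eta}=x_{\eta\psi}$ reads $m_\psi\sin\eta/\cos^2\eta=w_\eta/(2\sin\eta)$, which is (4).

By (7) the absolute Jacobian is $\nu^2|\Delta|/\sin2\eta$, so $\Delta$ never vanishes. At a maximum of $w(\cdot,\eta)$, equation (4) gives $\Delta=\frac12\cot^2\eta\,w_\eta^2\ge0$. Hence $\Delta>0$ everywhere. ∎

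The next lemma extends results from smooth targets to all others.

**Lemma 3.** *For any target, and for the wall, there are smooth targets $\mathcal T_j$ of perimeter $L$ such that $\gamma_j\to\gamma$ uniformly, and $\mu_j\to\mu$ and $d\theta_j\to d\theta$ weakly. For every exterior point $x$ outside countably many lines, the endpoints of $\mathcal S_j(x)$ converge to those of $\mathcal S(x)$, and hence $w_j(x)\to w(x)$.*

*Proof.* Convolve the generalized inverse $s(\theta)$ of $\theta(s)$ with Gaussians whose variances tend to zero. This gives smooth positive measures $\mu_j=ds_j$ of mass $L$ that satisfy (1) and converge weakly to $\mu$. The inverses $\theta_j$ converge to $\theta$ at its continuity points. This yields the convergence of $d\theta_j$, and of $\gamma_j(s)=\gamma(0)+\int_0^se(\theta_j)$.

Exclude the countably many lines that contain a segment of the perimeter. Each tangent line from $x$ then touches the limit shape at a single point, so the tangent points converge. ∎

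### 3.2 Area of the Winning Regions

For $0<g\le L$, let $\mathcal R_I(p,p+g)$ be the set of exterior points whose guard interval has a lift inside $(p,p+g)$. By Fact 1, $\mathcal R_A(p)=\mathcal R_I(p,p+L)$.

A given $x$ belongs to $\mathcal R_I(p,p+g)$ for a set of $p\in[0,L)$ of measure $(g-w(x))_+$. The mean area is therefore
$$I(g)\triangleq\frac1L\int_0^L|\mathcal R_I(p,p+g)|\,dp=\frac1L\int_0^gA(t)\,dt,\tag{8}$$
where $A(t)=|\{x\notin\mathcal T:w(x)<t\}|$. Problem 1 concerns $I(L)$.

**Theorem 1.** *For any target or the wall, any $\nu\in(0,1]$ and any $t>0$,*
$$A(t)=\frac{\nu^2cLt}{2}+\frac{\pi\nu^2t^2}{4}+\nu^2\int_\varphi^{\pi/2}\frac{\cos^3\eta}{\sin^5\eta}\int_0^{2\pi}F_t\big(W(\psi,\eta)\big)\,d\psi\,d\eta,\tag{9}$$
*where $F_t(y)=\int_0^t(y-z)_+\,dz$.*

*Proof.* Let $G:[0,\infty)\to[0,1]$ be continuous with compact support. Set
$$F(y)=\int_0^\infty G(z)(y-z)_+\,dz,\qquad G_0=\int_0^\infty G(z)\,dz,\qquad G_1=\int_0^\infty zG(z)\,dz,$$
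and $\Phi(\eta)=\int_0^{2\pi}F(W)\,d\psi$. We prove that
$$\int_{\mathbb R^2\setminus\mathcal T}G(w)\,dx=\frac{\nu^2}2(cLG_0+\pi G_1)+\nu^2\int_\varphi^{\pi/2}\frac{\cos^3\eta}{\sin^5\eta}\,\Phi\,d\eta.\tag{10}$$
Letting $G$ increase to $\mathbf 1_{[0,t)}$ then gives (9).

Suppose first that $\mathcal T$ is smooth. By (4),
$$\tfrac12\cot^2\!\eta\;\Phi'=\int_0^{2\pi}F'(w)\,m_\psi\,d\psi .$$
Differentiate in $\eta$, and integrate the term $F'(w)m_{\eta\psi}$ by parts in $\psi$. Since $F''=G$, we obtain
$$\tfrac12(\cot^2\!\eta\;\Phi')'=\int_0^{2\pi}G(w)\,\Delta\,d\psi .$$
Let $\chi=\tan\eta+\cot\eta=2/\sin2\eta$. By Lemma 2, the left side of (10) is $\frac{\nu^2}4\int\chi\,(\cot^2\eta\,\Phi')'\,d\eta$. We have
$$\chi'\cot^2\eta=1-\cot^4\eta,\qquad(1-\cot^4\eta)'=\frac{4\cos^3\eta}{\sin^5\eta}.$$
Two integrations by parts therefore produce the integral in (10) and the boundary term
$$\frac{\nu^2}4\Big[\chi\cot^2\!\eta\;\Phi'-(1-\cot^4\eta)\,\Phi\Big]_{\varphi}^{\pi/2}.$$

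At the lower end we use $F(y)\le y^2/2$ and $F'(y)\le y$. If $\varphi>0$, then $w=O(\eta-\varphi)$ and $w_\eta=O(1)$, so $\Phi$ and $\Phi'$ tend to zero. If $\varphi=0$, then $w=O(\eta^3)$ and $w_\eta=O(\eta^2)$, so $\Phi=O(\eta^6)$ and $\Phi'=O(\eta^5)$. In both cases the bracket tends to zero.

At the upper end $w\to\infty$ uniformly in $\psi$. Eventually $F(w)=G_0w-G_1$, and (3) gives $\Phi=2LG_0v-2\pi G_1$. Since $v'=\tan^2\eta$, the bracket equals
$$2LG_0(\chi-v)+2\pi G_1+\Phi\cot^4\eta,$$
which tends to $2cLG_0+2\pi G_1$. This proves (10) for smooth targets.

For the general case, apply (10) to the targets of Lemma 3. On the left, the integrands converge almost everywhere and have uniformly bounded support by Lemma 1. On the right, for each $\eta$ we have $W_j\to W$ boundedly, except at countably many $\psi$. Hence $\Phi_j\to\Phi$. Finally, (3) gives
$$\Phi_j\le L^2v(\eta)\Big(\frac1{\nu\cos\eta}-1\Big).$$
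The product of this bound with $\cos^3\eta/\sin^5\eta$ is bounded on $(\varphi,\pi/2)$, also when $\varphi=0$. Dominated convergence completes the proof. ∎

**Remark 1 (Symmetrization).** The shape enters (9) only through $W$, which is linear in $\mu$, and $F_t$ is convex. Thus $A(t)$ and $I(g)$ are convex under Minkowski combinations of targets of perimeter $L$. In particular, averaging a target with a rotated or reflected copy of itself never increases the mean winning area.

### 3.3 Optimality of the Shapes

We compare targets separately at each $\eta$, by a majorization argument in the sense of Hardy, Littlewood and Pólya [14].

**Lemma 4.** *For every target, every $\eta\in(\varphi,\pi/2)$ and every $z\ge0$,*
$$\int_0^{2\pi}(W-z)_+\,d\psi\le\int_0^{2\pi}(W_{\rm wall}-z)_+\,d\psi .$$

*Proof.* We claim that every set $E$ of angles with $|E|=4\varepsilon$, where $0\le\varepsilon\le\pi/2$, satisfies
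$$\int_EW\,d\psi\le L\int_{-\varepsilon}^{\varepsilon}k_\eta(u)\,du.\tag{11}$$
On $|u|<\eta-\varphi$, the ratio $k_\eta(u)/\cos u$ is positive, even, and decreasing in $|u|$. Hence $k_\eta$ is a nonnegative mixture of the kernels $h_\sigma(u)=\cos u\,\mathbf 1_{\{|u|<\sigma\}}$ with $\sigma<\pi/2$. Both sides of (11) are linear in the kernel, so it suffices to treat $h_\sigma$.

If $\sigma\le\varepsilon$, the right side is the integral over the whole circle, and there is nothing to prove. If $\sigma>\varepsilon$, use $h_\sigma\le\frac12(|\cos|+\cos)$ and (1) to get
$$\int_E\!\int h_\sigma(\theta-\psi)\,d\mu\,d\psi\le\frac12\int\!\int_E|\cos(\theta-\psi)|\,d\psi\,d\mu\le2L\sin\varepsilon .$$
The last step holds because the inner integral is largest when $E$ consists of two arcs of length $2\varepsilon$ centered at $\theta$ and $\theta+\pi$. This proves (11).

For the wall, (11) is an equality on the set $E^*$ formed by two such arcs centered at its atoms. Taking $E=\{W>z\}$ and $|E^*|=|E|$, we conclude that
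$$\int_E(W-z)\le\int_{E^*}(W_{\rm wall}-z)\le\int(W_{\rm wall}-z)_+ .\qquad∎$$

**Theorem 2.** *Fix $L$ and $\nu\in(0,1]$. For every convex target, every $t>0$ and every $g\in(0,L]$,*
$$A_{\rm disk}(t)\le A(t)<A_{\rm wall}(t),\qquad I_{\rm disk}(g)\le I(g)<I_{\rm wall}(g).$$
*Each lower bound is attained only by the disk. Each upper bound is approached by smooth targets.*

*Proof.* By (8) it suffices to treat $A(t)$. By (3), the mean of $W(\cdot,\eta)$ is $Lv(\eta)/\pi$ for every target, and $W(\cdot,\eta)$ is constant for the disk. Jensen's inequality in (9) gives the lower bound.

Suppose that equality holds. For $\eta$ near $\varphi$ the mean lies in $(0,t)$, where $F_t$ is strictly convex. Thus $W(\cdot,\eta)$ is almost everywhere constant for almost all such $\eta$. Its Fourier coefficients give
$$\hat\mu(j)\int k_\eta(u)\cos(ju)\,du=0\qquad(j\ne0).$$
The integral is positive once $\eta-\varphi<\pi/(2|j|)$. Hence $\mu$ is uniform and the target is a disk.

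The weak upper bound follows by integrating Lemma 4 over $z\in[0,t]$. For strictness, let $\delta=\eta-\varphi$ be small. The support of $\mu$ has at least three points, because the target has interior. Therefore $|\{W>0\}|\ge6\delta$, while $|\{W_{\rm wall}>0\}|=4\delta$. The right side minus the left side in Lemma 4 vanishes at $z=0$ and has right derivative at least $2\delta$ there. Its integral over $[0,t]$ is thus positive for all small $\delta$.

Finally, the approximations of the wall in Lemma 3 satisfy $A_j(t)\to A_{\rm wall}(t)$, by dominated convergence in (9). ∎

Taking $g=L$ solves Problem 1. Since $|\mathcal R_A(s_D)|$ is constant on the disk, the disk also uniquely minimizes the worst-case area $\sup_{s_D}|\mathcal R_A(s_D)|$.

We next consider another criterion that involves no averaging.

**Definition 2.** The **warning distance** $r^*$ is the supremum of $\operatorname{dist}(x,\mathcal T)$ over all $s_D$ and all $x\in\mathcal R_A(s_D)$.

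An intruder detected farther away than $r^*$ is stopped wherever the defender happens to be. By Fact 1, $r^*=\sup\{\operatorname{dist}(x,\mathcal T):w(x)<L\}$.

**Theorem 3.** *For every convex target of perimeter $L$ and every $\nu\in(0,1]$,*
$$r^*_{\rm disk}\le r^*\le r^*_{\rm wall}=\begin{cases}\dfrac{\nu L}{2\sqrt{1-\nu^2}}&\text{if }\nu\le1/\sqrt3,\\[3mm]\dfrac L4\sqrt{9\nu^2-1}&\text{otherwise.}\end{cases}$$
*The lower bound is attained only by the disk, and the upper bound cannot be improved.*

*Proof.* Steiner's formula gives $A(L)\le Lr^*+\pi r^{*2}$. For the disk this is an equality, since $\{w<L\}$ is an annulus (Sec. 3.4). The lower bound and its equality case follow from Theorem 2.

For the upper bound, we show that a point at distance $r$ satisfies
$$w\ge f(r)\triangleq2\min_{0\le u\le L/4}\Big(\frac{\sqrt{r^2+u^2}}\nu-u\Big).\tag{12}$$
Let $\sigma=s_L-s_R$. Lemma 1 and convexity give $\ell_L+\ell_R\ge2\sqrt{r^2+\sigma^2/4}$. With (2), this proves (12) when $\sigma\le L/2$.

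Suppose $\sigma>L/2$, and let $P$ be the perimeter of $\operatorname{conv}(\mathcal T\cup\{x\})$. At speed ratio 1 the breaching points are the tangent points, so the width is $P-L$. Definition 1 at that speed ratio therefore gives $\ell_L+\ell_R-\sigma\ge P-L$.

Cut the hull along the supporting line of $\mathcal T$ through $\gamma(s_0)$ that is perpendicular to $x-\gamma(s_0)$. One piece is a triangle with height $r$ and some base $z$. The other contains $\mathcal T$ and has perimeter $L'\ge\max\{L,2z\}$. Since $2\sqrt{r^2+z^2/4}-z$ decreases in $z$,
$$P\ge L'-z+2\sqrt{r^2+\frac{z^2}4}\ge\frac{L'}2+2\sqrt{r^2+\frac{L'^2}{16}}\ge\frac L2+2\sqrt{r^2+\frac{L^2}{16}} .$$
Hence $\nu w\ge P-L+(1-\nu)\sigma\ge2\sqrt{r^2+L^2/16}-\nu L/2$, which proves (12).

The function $f$ is increasing, and (12) is an equality on the perpendicular bisector of the wall. Thus $r^*\le f^{-1}(L)=r^*_{\rm wall}$, and Lemma 3 shows that smooth targets approach this value. The minimum in (12) is attained at $u=\min\{r\cot\varphi,L/4\}$, with $\cot0=\infty$. Solving $f(r)=L$ gives the stated expression. ∎

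### 3.4 Special Cases

**Disk.** Let $R=L/2\pi$ and center the disk at the origin. The optimal paths are tangent to the circle of radius $\nu R$ [2], so $\|x\|=\nu R/\cos\eta$. By (3), $w=2Rv(\eta)$. Hence $\{w<t\}$ is an annulus of area $\pi\nu^2R^2(\tan^2\eta-\tan^2\varphi)$, where $2Rv(\eta)=t$. If $\eta_*$ solves $v(\eta_*)=\pi$, then
$$I_{\rm disk}(L)=R^2\Big(\frac{\nu^2}3\big(\tan^3\eta_*-\tan^3\varphi\big)-\pi\Big),\qquad r^*_{\rm disk}=R\Big(\frac{\nu}{\cos\eta_*}-1\Big).$$

**Equal speeds.** For $\nu=1$, the curve $w=t$ is traced by a taut loop of string of length $L+t$ around the target. It bounds the billiard table that has caustic $\mathcal T$ and Lazutkin parameter $t$. For the wall this table is an ellipse. Theorem 2 thus gives sharp bounds on the area between a convex caustic and its table:
$$\frac{L^2}{4\pi}\tan^2\eta\le A(t)<\frac\pi8(L+2t)\sqrt{t(L+t)},\qquad\text{where }\tan\eta-\eta=\frac{\pi t}L .$$
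Integrating the upper bound gives $I_{\rm wall}(L)=\pi\sqrt2\,L^2/6$.

**Polygons.** If $n\ge3$ and $\nu\le\sin(\pi/n)$, the regular $n$-gon minimizes $A(t)$ and $I(g)$ among convex $n$-gons of perimeter $L$. Indeed, $F_t$ is convex with $F_t(0)=0$, and hence superadditive. For side lengths $l_1,\dots,l_n$ this gives
$$\int F_t(W)\ge\sum_i\int F_t(l_ik_\eta)\ge n\int F_t\Big(\frac Lnk_\eta\Big).$$
Both steps are equalities for the regular polygon. Its $n$ translates of $k_\eta$ have disjoint supports, because $\eta-\varphi<\sin^{-1}\nu\le\pi/n$.

## 4 Two vs. One Game

Two defenders at $p$ and $q=p+g$ can close in on the intruder from both sides. For $0<g\le L$, define
$$V_{pq}(x)=\max_s\Big(\min\{s-p,\,q-s\}-\frac{\ell(s)}\nu\Big),\qquad\mathcal R_C(p,q)=\{V_{pq}>0\},$$
where $s$ ranges over all lifts of $\mathcal S(x)$. A lift that gives a positive value has $p<a<b<q$. It is therefore unique, and $\mathcal R_C(p,q)\subset\mathcal R_I(p,q)$.

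**Fact 2** ([1, Sec. 4.2]). *An intruder starting in $\mathcal R_I(p,q)$ wins against the pair if and only if it starts in $\mathcal R_C(p,q)$.*

**Lemma 5.** *For any target or the wall,*
$$|\mathcal R_C(p,q)|=\frac{\nu^2cg^2}4+\frac{\nu^2}2\int_p^q\min\{s-p,\,q-s\}^2\,d\theta(s).\tag{13}$$

*Proof.* Let the target be smooth, and put $s_{\rm mid}=(p+q)/2$. We use the three-part decomposition of [1, Sec. 4.1]. The expression defining $V_{pq}$ is concave on the visible arc. Its maximum is at $s_L$ if $s_L<s_{\rm mid}$, at $s_R$ if $s_R>s_{\rm mid}$, and at $s_{\rm mid}$ otherwise.

The first part of $\mathcal R_C$ is parameterized bijectively by
$$x=\gamma(s)-y\,e(\theta(s)+\varphi),\qquad p<s<s_{\rm mid},\quad0<y<\nu(s-p).$$
The absolute Jacobian is $\sin\varphi+y\,\theta'(s)$. The area of this part is therefore
$$\frac{\nu g^2\sin\varphi}8+\frac{\nu^2}2\int_p^{s_{\rm mid}}(s-p)^2\,d\theta .$$
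The second part is symmetric. The third is a circular sector at $\gamma(s_{\rm mid})$, with radius $\nu g/2$ and angle $\pi-2\varphi$. The three areas add up to (13).

In general, let $H(p,q)$ denote the right side of (13). For the targets of Lemma 3, $V^j_{pq}\to V_{pq}$ almost everywhere and $H_j\to H$. The sets $\{V^j_{pq}>\varepsilon\}=\mathcal R^j_C(p+\varepsilon,q-\varepsilon)$ are uniformly bounded. Fatou's lemma and its reverse give
$$H(p+\varepsilon,q-\varepsilon)\le|\mathcal R_C(p,q)|\le H(p,q)$$
for small $\varepsilon>0$. Now let $\varepsilon\to0$. ∎

The total curvature is $2\pi$, so averaging (13) over $p$ yields
$$\frac1L\int_0^L|\mathcal R_C(p,p+g)|\,dp=\frac{\nu^2cg^2}4+\frac{\pi\nu^2g^3}{12L}.\tag{14}$$

**Remark 2 (The gain from cooperation).** The right side of (14) is exactly what the first two terms of (9) contribute to $I(g)$. The shape-dependent term of $I(g)$ is therefore the mean area of the *paired-defense region* $\mathcal R_I\setminus\mathcal R_C$ of [1]. By Theorem 2, the mean gain from the pincer maneuver is smallest on the disk and largest on the wall.

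## 5 Multiple Defenders

Let $N\ge2$ defenders occupy $S=\{s_1<\dots<s_N\}$, with $s_{N+1}=s_1+L$ and gaps $g_i=s_{i+1}-s_i>0$.

An intruder in $\mathcal R_C(s_i,s_{i+1})$ reaches a point of the $i$th gap before the two adjacent defenders, and hence before all the others. An intruder in none of these sets is stopped by one defender or by an adjacent pair, by Facts 1 and 2. The sets are disjoint, since a guard interval lies in at most one gap. By Lemma 5, the intruder-winning area is
$$C(S)=\frac{\nu^2c}4\sum_{i=1}^Ng_i^2+\frac{\nu^2}2\int_{\mathbb R/L\mathbb Z}\operatorname{dist}(s,S)^2\,d\theta(s),\tag{15}$$
where distance is measured along the perimeter.

### 5.1 Random Placement

Summing (14) over the gaps proves the following result.

**Theorem 4.** *Let $N\ge2$ and $\nu\in(0,1]$. If a formation with gaps $g_1,\dots,g_N$ is shifted along the perimeter by a uniformly random arc length, the mean intruder-winning area is*
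$$\nu^2\sum_{i=1}^N\Big(\frac{cg_i^2}4+\frac{\pi g_i^3}{12L}\Big)$$
*for every convex target of perimeter $L$, and for the wall.*

In contrast, the region in which no defender can win alone has mean area $\sum_iI(g_i)$. By Theorem 2, the disk uniquely minimizes that quantity.

### 5.2 Optimal Placement

Let $C_N^*=\min_SC(S)$. The minimum exists because (15) extends continuously to coincident defenders, and moving a redundant defender into a gap strictly decreases it.

**Theorem 5.** *Let $N\ge2$ and $\nu\in(0,1]$. For every convex target of perimeter $L$, and for the wall,*
$$\frac{\nu^2cL^2}{4N}\le C_N^*\le\frac{\nu^2cL^2}{4N}+\frac{\pi\nu^2L^2}{12N^2}.$$
*The upper bound is attained if and only if the target is a disk. The lower bound is attained if and only if the shape is a polygon, possibly the wall, whose corners all lie among $N$ equally spaced points of the perimeter.*

*Proof.* The first term of (15) is at least $\nu^2cL^2/(4N)$, with equality exactly for equal gaps. The second term vanishes exactly when $d\theta$ is supported on $S$. This proves the lower bound and its equality case.

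By Theorem 4, the upper bound is the mean of $C(S)$ over equally spaced placements. It is therefore at least $C_N^*$. On the disk, $C(S)$ is invariant under shifts and so equals the expression in Theorem 4. By convexity that expression is minimal for equal gaps. Hence the disk attains the bound.

Conversely, suppose that the upper bound is attained. By continuity, every equally spaced placement is then optimal. Let $h=L/(2N)$, and take such a placement with a defender at $p$, where $p\pm h$ are not corners.

Move only this defender. The first term of (15) is stationary. The second is differentiable by dominated convergence, and optimality gives
$$\int_{p-h}^{p+h}(s-p)\,d\theta(s)=0 .$$
This holds for all but countably many $p$. Taking Fourier coefficients in $p$, we find
$$(\sin z_j-z_j\cos z_j)\,\widehat{d\theta}(j)=0,\qquad z_j=\frac{\pi j}N,\quad j\ne0 .$$
The numbers $\sin z_j$ and $\cos z_j$ are algebraic and not both zero, while $z_j$ is transcendental. The first factor is therefore nonzero. Thus $d\theta$ is uniform, and the target is a disk. ∎

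Theorems 4 and 5 solve Problem 2. Formula (15) also explains why the disk loses its advantage. Curvature adds to the winning area in proportion to the square of its distance from the nearest defender. A team that chooses its positions can stand where the curvature is concentrated, and the disk has no such places.

## 6 Numerical Examples

The table evaluates the closed-form bounds for $L=1$ and $\nu=1$.

| Criterion | Smallest value | Largest value |
|---|---|---|
| Mean area, one defender | 0.6865 (disk) | 0.7405 (wall) |
| Warning distance, one defender | 0.5735 (disk) | 0.7071 (wall) |
| $C_2^*$ | 0.1963 (wall) | 0.2618 (disk) |
| $C_3^*$ | 0.1309 (equilateral triangle) | 0.1600 (disk) |
| $C_4^*$ | 0.0982 (any rhombus) | 0.1145 (disk) |

At equal speeds, a poor shape costs a randomly placed lone defender less than 8% in mean area, but up to about 23% in warning distance. For an optimally placed team, the disk concedes $1+2/(3N)$ times the area of the best shape.

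## 7 Conclusion

We compared convex targets of equal perimeter against one intruder that is no faster than the defenders. For a randomly placed lone defender, the disk has the smallest mean winning area and the wall has the largest. For a randomly shifted cooperating team, all shapes have the same mean area. For an optimally placed cooperating team, the disk is the hardest target. We have not determined the extremal shapes for a lone defender that chooses its position, or the best $n$-gon when $\nu>\sin(\pi/n)$.
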